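# Learning under Randomly Placed Event Outliers Breaks Down at $1-1/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Event streams are often corrupted in short episodes, during which true events go missing and spurious ones appear. The existing guarantee for randomly located episodes stops when they cover half of the time. We determine the true limit when windows of length $\ell$ open at Poisson times and their contents are arbitrary. Let $\kappa$ be the Kullback–Leibler divergence between two classes over one window length. The classes can be told apart up to the covered fraction

$$\eta_c=1-\frac1e-\Big(\frac2e+o(1)\Big)\frac{\log\kappa}{\kappa},\qquad \kappa\to\infty,$$

and beyond it they can produce exactly the same law. We also find the minimax order of the intensity error near $1-1/e$, and show that the required observation time grows exponentially in the inverse distance to this value.

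## 1 Introduction

Corruption of event data usually has a cause that lasts for a while. A logging server goes down and purchases are lost. A guest uses a household's television account for a week. A sensor misfires until it is reset. The contents of such an episode are hard to model, but its starting time is often plain chance.

Work on robust learning from such data is of two kinds. The first limits only the amount of contamination. It includes the model of Huber (1964), its minimax theory (Chen et al., 2018), adversarial change point detection (Li and Yu, 2021), and intensity estimation when a few points are added or removed (Baraud and Romon, 2026). Under a budget alone, contaminating half of the data destroys identifiability, and one settles for a list of candidates (Charikar et al., 2017). The second kind models when outliers occur. Martin and Yohai (1986) study patches of outliers in time series, and Liu and Hauskrecht (2021) formulate omission and commission outliers for event streams.

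The closest work is Zhang, Fang and Yu (2025), abbreviated ZFY. They allow both outlier types in randomly located windows that occupy a fraction $\eta$ of the time. Their Theorem 4 gives local convergence of a reweighted likelihood method for $\eta<1/2$, under a further separation condition, with a contamination error proportional to $\eta$. Their Figure 4 motivates the value $1/2$ by a stream that could arise from either omission or commission.

We ask how far these guarantees can be improved when the windows are placed independently and uniformly. (i) How much contamination can be tolerated? (ii) How small can the error be? (iii) How long must a stream be observed?

The answers depend on the shape of the contaminated set as well as its size. If two classes have contaminated sets that jointly cover the time axis, they can be confused. We show that two Poisson families of windows can be coupled in this way as soon as each covers a fraction $1-1/e\approx0.632$. Below this value, long clean stretches are more frequent than equally long covered stretches, and counting them reveals the class.

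There are three contributions.

(a) We construct contaminations under which different classes have identical laws, and give a test that matches them up to the constant in the second-order term.

(b) Near the threshold, we show that the minimax intensity error has order $\sqrt{\log(1/\epsilon)/(\epsilon\ell)}$, where $\epsilon\asymp 1-1/e-\eta$.

(c) We show that classification needs $\exp\{\Theta(1/\epsilon)\}$ window lengths of data.

| Scope | Result | Explanation |
|---|---|---|
| Breakdown | Theorem 1 | any two classes are confusable at $\eta=1-1/e$ |
| | Theorems 2, 3 | matching second-order thresholds |
| Observation time | Theorem 4 | exponential lower bound |
| Parameter estimates | Theorem 5 | minimax error near the threshold |

*Table 1: Summary of the results.*

Several tools are borrowed. Making two contamination neighborhoods intersect is the standard route to robust lower bounds (Chen et al., 2018). Renewal equations for covered intervals (Hall, 1988) and exponential lifetimes of quasi-stationary laws (Collet et al., 2013) are classical. We use the alarm rule of Page (1954) and pass from tests to estimators as in Birgé (2006). Liggett and Steif (2006) show, for a different problem, that probabilities of long runs can decide stochastic domination. To our knowledge, the couplings below and the resulting thresholds are new.

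Section 2 sets up the model, Section 3 describes the test, Section 4 states the results, and Section 5 concludes. All proofs are in the supplement.

**Notation.** We write $x_+=\max(x,0)$ and $\|f\|^2=T^{-1}\int_0^Tf^2$. Constants $c,C,C_0,C_1$ are positive and depend only on the numbers $\tau,\Omega,T$ below.

## 2 Preliminary

### 2.1 Data Description

Fix $0<\tau<\Omega$, and let $\Lambda$ be the set of measurable $T$-periodic functions with values in $[\tau,\Omega]$. A clean stream $S^\circ$ is a Poisson process on $[0,\infty)$ with intensity $\lambda\in\Lambda$. Streams are observed on $[0,T_0]$, and different streams are independent. Define

$$\mathrm{KL}(\lambda'\|\lambda)=\frac1T\int_0^T\Big(\lambda'\log\frac{\lambda'}{\lambda}-\lambda'+\lambda\Big),\qquad D(\lambda,\lambda')=\max\{\mathrm{KL}(\lambda\|\lambda'),\mathrm{KL}(\lambda'\|\lambda)\}.$$

Taylor's formula gives

$$\frac{\|\lambda-\lambda'\|^2}{2\Omega}\le D(\lambda,\lambda')\le\frac{\|\lambda-\lambda'\|^2}{2\tau}.\tag{1}$$

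### 2.2 Event Outliers

*Incidents* form a Poisson process $\Pi$ of rate $\nu$ on $\mathbb R$, independent of $S^\circ$. The covered set is $W=\bigcup_{s\in\Pi}[s,s+\ell]$. The observed stream $S$ is any point process that agrees with $S^\circ$ outside $W$. Deletions and insertions inside $W$ may depend on all of $\Pi$ and $S^\circ$. Let $\mathcal Q(\lambda)$ be the set of possible laws of $S$.

The *load* and the long-run covered fraction are

$$m=\nu\ell,\qquad \eta=1-e^{-m}.$$

Thus $\eta=1/2$ means $m=\log2$, and $\eta=1-1/e$ means $m=1$. The set $\mathcal Q(\lambda)$ grows with $\nu$ and $\ell$, since available time need not be used.

**Remark 1.** ZFY cap the total length of their random windows but leave the law open. We use independent uniform locations and merge overlapping windows. Some assumption on the law is needed to pass $1/2$. Indeed, the proof of Theorem 1 exhibits a random set of density $1/2$ on which any two classes can be confused.

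### 2.3 Clustering Problem

Each stream has the intensity of its class. Call $\lambda_1,\lambda_2$ *confusable* if $\mathcal Q(\lambda_1)\cap\mathcal Q(\lambda_2)\ne\emptyset$. In that case no procedure distinguishes them better than a coin, from any number of infinitely long streams. We measure their separation by

$$\kappa=\ell\,D(\lambda_1,\lambda_2).$$

### 2.4 Challenges

For $\eta>1/2$, a stream may follow the wrong class most of the time, so a valid test cannot side with the majority. For the lower bounds, we cannot choose the windows. Their law must remain exactly Poisson, including its arbitrarily long gaps. When $m<1$, the two covered sets must also leave common gaps, in which the data cannot be altered.

## 3 Quiet Block Approach

### 3.1 Framework

Fix $\lambda_1,\lambda_2\in\Lambda$ with $D=D(\lambda_1,\lambda_2)>0$, labelled so that $D=\mathrm{KL}(\lambda_2\|\lambda_1)$. Take $T\lceil1/(TD)\rceil$ as the unit of time, and call the intervals $(i-1,i]$ *cells*. Clean cells of class $j$ are i.i.d. with some law $P_j$.

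Let $\xi=\log(dP_2/dP_1)$ and $d=\mathbb E_2\xi$. In these units,

$$1\le d\le C,\qquad \mathbb E_1(-\xi)\le d,\qquad \mathrm{Var}_j(\xi)\le C,\qquad \ell=\kappa/d.\tag{2}$$

The variance bound follows from (1), because $\mathrm{Var}_j(\xi)$ is the integral of $\lambda_j\log^2(\lambda_2/\lambda_1)$ over a cell.

### 3.2 Alarm Function

Put $h=\log(32\kappa^2)$. An interval is *quiet* if no run of consecutive cells inside it has $\sum\xi>h$. Let $n_h$ be the first time a random walk with steps $\xi$ exceeds $h$. For $x\ge0$ define

$$G(x)=\mathbb P_2(n_h>x-\ell-2),\qquad U=\sum_{i\ge0}\nu^i\,G^{*(i+1)},$$

where $*$ is convolution on $[0,\infty)$. Under class 2, $G(x)$ bounds the chance that the uncovered part of a spacing of length $x$ between incidents is quiet.

### 3.3 Computation

**Algorithm 1.** The inputs are $\lambda_1,\lambda_2,\nu,\ell$ and the margin $\gamma$ of Theorem 2.

1. Choose $M\in[4/(\nu\gamma),\,8/(\nu\gamma)]$ with $U(M)\le1/4$.
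2. Form the $\lfloor T_0/M\rfloor$ blocks $((i-1)M,iM]$.
3. Call a block quiet if it is quiet after its first $\ell$ time units are discarded.
4. Output class 1 if the proportion of quiet blocks is at least $\frac38e^{-\nu M}$. Otherwise output class 2.

## 4 Theoretical Results

**Assumption 1.** Streams are generated as in Section 2, and $m\ge1/2$.

A smaller load is covered by running the procedures as if $m=1/2$.

**Theorem 1.** *If $m\ge1$, any $\lambda_1,\lambda_2\in\Lambda$ are confusable. This needs only independent thinning and added Poisson events on a random subset of $W$. If $\lambda_1\le\lambda_2$, class 1 needs only commissions and class 2 only omissions.*

The obstruction therefore persists for the mild outlier mechanisms in Assumptions 6 and 7 of ZFY, as long as the outlier type is unknown.

**Theorem 2.** *There are constants $C_0,c$ with the following property. Suppose $\kappa\ge1$ and*

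$$\gamma:=1-m-\frac{2\log\kappa+C_0}{\kappa}\ge\frac1\kappa .$$

*Then Algorithm 1 is well defined. For $j=1,2$ and every law in $\mathcal Q(\lambda_j)$, it outputs $j$ except with probability at most*

$$2\exp\{-c\,e^{-9/\gamma}\,T_0/\ell\}.$$

*The same bound holds on $\mathcal Q(\lambda)$ whenever $\|\lambda-\lambda_j\|_\infty\le e^{-9/\gamma}/(256\ell)$.*

Thus every $\eta<1-1/e$ is tolerable once the windows are long enough. The next result shows that the correction $2\log\kappa/\kappa$ is unavoidable.

**Theorem 3.** *For every $\delta\in(0,1]$ there is $\kappa_0=\kappa_0(\delta,\tau,\Omega,T)$ such that $\lambda_1,\lambda_2\in\Lambda$ are confusable whenever*

$$\kappa\ge\kappa_0,\qquad m\ge1-(2-\delta)\frac{\log\kappa}{\kappa}.$$

By Theorems 2 and 3, the infimum of the loads at which a pair is confusable is

$$m_c=1-(2+o(1))\frac{\log\kappa}{\kappa},$$

uniformly over pairs in $\Lambda$ as $\kappa\to\infty$. The formula in the abstract is $\eta_c=1-e^{-m_c}$.

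Below the threshold, even very different classes need long streams.

**Theorem 4.** *Let $m=1-\epsilon<1$. For any $\lambda_1,\lambda_2$ there are $Q_j\in\mathcal Q(\lambda_j)$ whose restrictions to $[0,T_0]$ satisfy*

$$\mathrm{TV}(Q_1,Q_2)\le2\Big(1+\frac{T_0}{\ell}+\frac1\epsilon\Big)e^{-1/(40\epsilon)}.$$

If $\kappa\ge C\epsilon^{-1}\log(1/\epsilon)$, Theorem 2 applies with $\gamma\ge\epsilon/2$. For such pairs, the shortest horizon that permits error probability $1/4$ satisfies $\log(T_0/\ell)=\Theta(1/\epsilon)$ as $\epsilon\to0$.

We finally let the intensities be unknown. Let $\Lambda_H$ be the intersection of $\Lambda$ with a given $H$-dimensional space of bounded functions that contains the constants.

**Theorem 5.** *Let $m=1-\epsilon<1$ and $\rho=\sqrt{\log(1/\epsilon)/(\epsilon\ell)}$.*

*(a) There is an estimator based on one stream with the following property. For every $\lambda\in\Lambda_H$ and every law in $\mathcal Q(\lambda)$, we have $\|\hat\lambda-\lambda\|\le C_1\rho$ with probability at least $1-\beta$, provided that*

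$$T_0/\ell\ge e^{C/\epsilon}\{H\log(2+\ell)+\log(1/\beta)\}.$$

*(b) Suppose $\epsilon\le c$ and $\rho\le c$. Every estimator, from any number of streams of any length, has $\|\hat\lambda-\lambda\|\ge\rho\sqrt{\tau/2}$ with probability at least $1/2$ for some $\lambda\in\Lambda_H$ and some law in $\mathcal Q(\lambda)$.*

For fixed $\eta<1-1/e$, the attainable error therefore vanishes as the windows grow longer, whereas the contamination term of ZFY stays proportional to $\eta$. A union bound and the triangle inequality turn part (a) into a clustering guarantee.

**Corollary 1.** *Consider $N$ streams whose class intensities lie in $\Lambda_H$ and are pairwise more than $4C_1\rho$ apart. Join two streams when their estimates are within $2C_1\rho$. Under the condition of Theorem 5(a), this recovers the classes exactly with probability at least $1-N\beta$.*

No initial value is needed, and the number of classes may be unknown.

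## 5 Conclusion

For independently placed windows, the limit of learning under commission and omission outliers is $1-1/e$. We have found its finite-signal correction and the orders at which accuracy and observation time deteriorate near it.

The positive results assume Poisson clean streams and known upper bounds on $\nu$ and $\ell$. The estimator of Theorem 5 searches a net and is meant to establish attainability. The constant in $\log(T_0/\ell)=\Theta(1/\epsilon)$ remains open, as do the thresholds for random window lengths and self-exciting streams.

---

# Supplementary Material

Section A proves Theorems 1 and 4, Section B proves Theorems 2 and 5, and Section C proves Theorem 3. The supporting lemmas are proved in Section D.

## A Proof of Theorems 1 and 4

Rescale time so that $\ell=1$ and incidents have rate $m$. Let $V\in(0,1]$ be independent of the incidents after time $0$. Define $R(V)$ as the right endpoint of the component containing $0$ of

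$$[0,V]\cup\bigcup_{s\in\Pi,\ s>0}[s,s+1].$$

Given $V$, this is a stopping time for $\Pi$.

**Lemma 1.** *Let $m=1-\epsilon\in(0,1]$ and $0\le z\le1/4$. There is a law for $V$ such that, for all $t\ge0$,*

$$\Big(1-\tfrac23z^2-2\epsilon t\Big)e^{-m(t-z)_+}\le\mathbb P(R(V)>t)\le e^{-m(t-z)_+}.$$

*For $m=1$ and $z=0$, this law is uniform on $(0,1)$, and $R(V)\sim\mathrm{Exp}(1)$.*

**Proof of Theorem 1.** It suffices to take $m=1$. We construct an on–off process that is on only inside $W$.

Let $V^*$ be the time for which windows opened before $0$ remain open after $0$. For $0\le x\le1$,

$$\mathbb P(V^*>x)=1-e^{-(1-x)}\ge(1-x)/2.$$

Hence we can draw $V_0\le V^*$ that is $0$ with probability $1/2$ and uniform otherwise. If $V_0>0$, the process is on until $R(V_0)$. If $V_0=0$, it starts off.

Whenever the process is off, wait for the next incident. Then draw a new uniform $V$ and stay on for the time $R(V)$, measured from that incident.

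By Lemma 1 and the strong Markov property, all on and off durations are independent $\mathrm{Exp}(1)$ variables, and the initial state is a fair coin. So the on-set $\mathcal O\subset W$ has the same law as its complement.

Write $j'=3-j$. Under class $j$, keep each event in $\mathcal O$ with probability $\min(1,\lambda_{j'}/\lambda_j)$, and add Poisson events on $\mathcal O$ at rate $(\lambda_{j'}-\lambda_j)_+$. Given $\mathcal O$, the result is Poisson with intensity $\lambda_{j'}$ on $\mathcal O$ and $\lambda_j$ elsewhere. Its law does not depend on $j$. ∎

**Proof of Theorem 4.** The bound exceeds one if $\epsilon>1/5$, so assume $m\ge4/5$. We couple two incident processes $\Pi_1,\Pi_2$ in rounds.

A round begins at an incident $t_0$ of one process, called the leader. The leader has been generated up to $t_0$. The other process has been generated up to $t_0+\sigma$, where $0\le\sigma\le1/8$.

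Apply Lemma 1 with $z=\sigma+1/8$, and generate the leader up to $t_0+R$, where $R=R(V)$. Generate the other process up to its next incident $t_0+\sigma+E$, where $E\sim\mathrm{Exp}(m)$. Couple these two pieces by quantiles, so that

$$R=\inf\{t:\mathbb P(R(V)>t)\le e^{-mE}\}.$$

The upper bound in Lemma 1 gives $R\le\sigma+E+1/8$.

Say that the round fails if $t:=\sigma+E>1/(40\epsilon)$. If it does not fail, then $R\ge t$. For $t\le z$ this holds because the variable $V$ constructed in Lemma 1 is at least $z$. For $t>z$ it holds because

$$\mathbb P(R(V)>t)\ge\Big(1-\frac1{24}-\frac1{20}\Big)e^{m/8}e^{-mE}>e^{-mE}.$$

So the leader covers $[t_0,t_0+t]$. The next round begins at $t_0+t$, with the roles exchanged and with $\sigma'=R-t\in[0,1/8]$. After a failure, continue the two processes independently.

Given the joint past, each appended piece is a fresh Poisson process run to a stopping time. Hence both marginals are Poisson.

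To start, run the processes independently until the first incident of $\Pi_1$ after $-1/\epsilon$, and begin a round there with $\sigma=0$. This incident comes after $0$ with probability $e^{-m/\epsilon}$.

Every round is preceded by a fresh $\mathrm{Exp}(m)$ wait, so the expected number of rounds begun by $T_0$ is at most $T_0+1/\epsilon$. Each fails with conditional probability at most

$$e^{-m(1/(40\epsilon)-1/8)}\le2e^{-1/(40\epsilon)}.$$

Thus $W_1\cup W_2\supset[0,T_0]$, except with probability at most the bound in the theorem.

Draw clean streams $S_1^\circ,S_2^\circ$ independently of the incidents. On the covering event, let both classes report $S_2^\circ$ on $W_1\cap[0,T_0]$ and $S_1^\circ$ on $[0,T_0]\setminus W_1$. Make no other changes. Class $j$ is altered only in $W_j$, and on this event the two reports agree on $[0,T_0]$. ∎

## B Proof of Theorems 2 and 5

**Proof of Theorem 2.** Use the units of Section 3.1. Lorden (1970) proves that a random walk with i.i.d. steps $\xi$ of mean $d>0$ overshoots any level $h\ge0$ by at most $\mathbb E(\xi_+^2)/d$ in expectation. With Wald's identity and (2), this gives $\mathbb E_2n_h\le h/d+C$. Since $\nu=md/\kappa$, a suitable $C_0$ yields

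$$\nu\int_0^\infty G=\nu(\ell+2+\mathbb E_2n_h)\le m+\frac{2\log\kappa+C_0}{\kappa}=1-\gamma .$$

Summing a geometric series gives $\int_0^\infty U<1/(\nu\gamma)$. Therefore the number $M$ in Algorithm 1 exists. It satisfies

$$\ell<M\le16\ell/\gamma\le16\kappa^2,\qquad \pi_0:=e^{-\nu M}\ge e^{-8/\gamma}.$$

*Class 1.* For a given block, let $\mathcal A$ be the event that it contains no incident and is quiet for the clean stream. On $\mathcal A$ the observed block is quiet, because earlier windows end within its first $\ell$ time units.

Under $P_1$, the process $\exp(\sum\xi)$ started at any cell is a martingale of mean one. By the maximal inequality and a union bound, the clean block fails to be quiet with probability at most $Me^{-h}\le1/2$. Hence $\mathbb P(\mathcal A)\ge\pi_0/2$.

*Class 2.* Let $s_1<\dots<s_n$ be the incidents in the block, and let $s_0,s_{n+1}$ be its endpoints. The intervals $(s_i+\ell,s_{i+1})$, some possibly empty, are disjoint and uncovered. Let $\mathcal B$ be the event that all of them are quiet for the clean stream. The observed block can be quiet only on $\mathcal B$.

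An interval of length $y$ contains at least $y-2$ cells, so $\mathbb P(\mathcal B\mid\Pi)\le\prod_{i=0}^nG(s_{i+1}-s_i)$. Integrating against the Poisson density $\nu^ne^{-\nu M}$ and summing over $n$ gives

$$\mathbb P(\mathcal B)\le\pi_0U(M)\le\pi_0/4.$$

*Error probability.* The events $\mathcal A$ and $\mathcal B$ depend only on incidents and clean events inside their block. They are therefore independent across blocks.

The stated tolerance $e^{-9/\gamma}/(256\ell)$ is at most $\pi_0/(16M)$, since $\gamma\ge e^{-1/\gamma}$. Changing the intensity by this much changes the law of a clean block by at most $\pi_0/16$ in total variation. So we still have $\mathbb P(\mathcal A)\ge7\pi_0/16$ under class 1 and $\mathbb P(\mathcal B)\le5\pi_0/16$ under class 2. Chernoff's inequality bounds either error by

$$\exp\{-c'\pi_0\lfloor T_0/M\rfloor\}\le2\exp\{-c\,e^{-9/\gamma}T_0/\ell\},$$

where $c'>0$ is a small absolute constant. ∎

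**Proof of Theorem 5.** (a) Take $\kappa_*=C\epsilon^{-1}\log(1/\epsilon)$, with $C$ so large that $\kappa\ge\kappa_*$ implies $\gamma\ge\epsilon/2\ge1/\kappa$. Set

$$\omega=\min\{\rho,\ e^{-18/\epsilon}/(256\ell)\}.$$

By a volume argument, $\Lambda_H$ has an $\omega$-net $\mathcal N\subset\Lambda_H$ in the supremum norm with $|\mathcal N|\le(1+2\Omega/\omega)^H$.

Run Algorithm 1 once for each unordered pair in $\mathcal N$ with $\ell D\ge\kappa_*$. Let $\hat\lambda$ be a net point that wins all its tests, or any net point if there is none.

Choose $\lambda_0\in\mathcal N$ within $\omega$ of $\lambda$. By Theorem 2, it wins all its tests except with probability

$$2|\mathcal N|\exp\{-ce^{-18/\epsilon}T_0/\ell\}\le\beta .$$

When it does, $\ell D(\hat\lambda,\lambda_0)<\kappa_*$. Then (1) gives $\|\hat\lambda-\lambda\|\le\sqrt{2\Omega\kappa_*/\ell}+\omega\le C_1\rho$.

(b) For small $\rho$, there are constant intensities $\lambda_1,\lambda_2\in\Lambda_H$ with $D=\rho^2$. Then $\kappa=\epsilon^{-1}\log(1/\epsilon)$, so $\log\kappa/\kappa\ge\epsilon$ for small $\epsilon$. Theorem 3 with $\delta=1$ shows that they are confusable. By (1), they are at least $\rho\sqrt{2\tau}$ apart. Under their common law, every estimate lies at least half that distance from one of them. ∎

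## C Proof of Theorem 3

As in Theorem 1, each class alternates between reporting honestly and imitating the other. Now an imitation may continue through a short uncovered gap. The clean data in that gap are passed off as a chance fluctuation of the other class, by means of the next lemma.

**Lemma 2.** *Let $P$ be a law on a standard Borel space. Let $\mathcal M\subset\{0,\dots,n-g\}$ be a random set whose elements are at least $g$ apart, and let each $s\in\mathcal M$ carry a word $X_s$ of length $g$. Let $\mathcal G_s$ be generated by the elements of $\mathcal M$ smaller than $s$ and their words. Suppose that, for every $s$,*

$$\mathbb P(s\in\mathcal M,\ X_s\in dx\mid\mathcal G_s)\le g^{-1}P^{\otimes g}(dx).$$

*Then, using extra randomness, one can construct $(Y_1,\dots,Y_n)\sim P^{\otimes n}$ with $(Y_{s+1},\dots,Y_{s+g})=X_s$ for every $s\in\mathcal M$.*

**Step 1: parameters.** Use the units of Section 3.1. By monotonicity, assume $m=1-(2-\delta)\log\kappa/\kappa$. All limits are as $\kappa\to\infty$, and they are uniform by (2).

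A cell is *hit* if it contains an incident. Hits are independent with probability $p=1-e^{-\nu}$. Put $q=1-p$ and

$$\alpha=\delta/8,\qquad k=\lfloor\ell\rfloor-2,\qquad b=\lceil\alpha k\rceil,\qquad g=\lfloor(2-2\alpha)\log\kappa/d\rfloor .$$

A hit covers the next $k+1$ cells completely. Also $pk\to1$, $pg^2\to0$, and

$$q/p=1/\nu+O(1)=k+(2-\delta+o(1))\log\kappa/d .$$

Let $B$ be the uniform law on $\{k-b+1,\dots,k\}$, with mean $\bar B\ge(1-\alpha)k$. Define $r\in(0,1)$ and a probability law $A$ on $\{1,\dots,k\}$ by

$$\frac r{1-r}\bar B=\frac qp-k,\qquad A(v)=\frac pq\Big(1+\frac r{1-r}B([v,k])\Big).$$

Let $j$ be the true class and $j'=3-j$. Define

$$\mathcal T_j=\{dP_j^{\otimes g}/dP_{j'}^{\otimes g}\le\kappa^{2-\alpha}\}.$$

Under $P_j^{\otimes g}$, the logarithm of this ratio has mean at most $(2-2\alpha)\log\kappa$ and variance $O(\log\kappa)$. Hence $P_j^{\otimes g}(\mathcal T_j)\to1$. Since $(1-\alpha)(2-2\alpha)>2-\delta$, for large $\kappa$ we have

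$$r\le(1-q^g)\,P_j^{\otimes g}(\mathcal T_j)\le pg.\tag{3}$$

**Step 2: the imitation phase.** Suppose that at time $0$ we hold a counter $V_0\sim A$, independent of later hits and clean cells, and that cells $1,\dots,V_0$ are covered. At each subsequent cell, reset the counter to $k$ if the cell is hit, and otherwise decrease it by one.

If the counter reaches $0$ at time $s$, hold a *trial* on cells $s+1,\dots,s+g$. Let $X_s$ be their clean content. The trial succeeds if at least one of these cells is hit, $X_s\in\mathcal T_j$, and an independent coin shows heads. By (3), the coin can be tuned so that the success probability is exactly $r$.

- After a failure, the phase ends, and its length is $E=s$.
- After a success, redraw the counter at time $s$ from $B$ and resume at cell $s+1$. With independent probability $q^g$, make the counter ignore all hits in the trial cells.

Given success, the hit pattern in the trial is Bernoulli conditioned to be nonempty. The last rule restores its unconditioned law. Since $k-b+1>g$, trials do not overlap.

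The counter is therefore a Markov chain driven by i.i.d. hits and independent trial outcomes. Given its path, the words of successful trials are independent with law $P_j^{\otimes g}(\cdot\mid\mathcal T_j)$. The word of the failed trial is independent of the path and of these words, with a fixed law $F_j$.

Every cell up to $E$ that is outside the successful trials is covered. Such a cell is either among the first $V_0$ cells, or at most $k$ cells after a hit, or in $\{s+g+1,\dots,s+k\}$ for a successful trial at $s$. In the last case it is covered by a hit in that trial.

Starting from $A$, one step leads to a trial with probability $qA(1)=p/(1-r)$, and hence to failure with probability $p$. The surviving mass at $v$ is

$$qA(v+1)+\frac{pr}{1-r}B(v)=qA(v)\quad(v<k),\qquad p+\frac{pr}{1-r}B(k)=qA(k)\quad(v=k).$$

Thus $E$ is exactly geometric, with $\mathbb P(E=n)=pq^{n-1}$.

**Step 3: hiding the successful trials.**

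**Lemma 3.** *Let $\kappa$ be large and $1\le s<n$. Given $E=n$ and the times of successful trials before $s$, the probability of a successful trial at $s$ is at most $16g/b^2$.*

For large $\kappa$,

$$P_j^{\otimes g}(\cdot\mid\mathcal T_j)\le2\kappa^{2-\alpha}P_{j'}^{\otimes g},\qquad \frac{32g\,\kappa^{2-\alpha}}{b^2}\le\frac1g .$$

So, conditionally on $E=n$, Lemma 2 applies to the successful trials with $P=P_{j'}$. Report the resulting $Y_1,\dots,Y_n$. This changes only covered cells, and given $E$ the reported cells are i.i.d. $P_{j'}$. Then report the $g$ cells of the failed trial unchanged.

**Step 4: the honest phase.** All hits and clean cells after the failed trial are fresh. Report clean cells up to and including the next hit cell. This is a geometric$(p)$ number of i.i.d. $P_j$ cells. The following $g$ cells are covered. Replace them by an independent draw from $F_{j'}$.

We now need a new counter. Let $V^*$ be the number of further cells guaranteed to be covered by that hit and by the hits in these $g$ cells. It is independent of everything reported so far, and $V^*\ge k+1-g$. For $k+1-g<v\le k$, put $i=k-v+1<g$. Then

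$$\mathbb P(V^*\ge v)=1-q^{i+1}\ge(i+1)pq^g\ge\frac{ip}{q(1-r)}\ge A([v,k]).$$

The middle inequality holds because $q^{g+1}(1-r)=1-O(pg)\ge g/(g+1)$. Hence we can draw $V_0\sim A$ with $V_0\le V^*$, independently of the reported past, and return to Step 2.

**Step 5: the common law.** At the beginning of the stream, define $V^*$ from the hits before time $0$. For $1\le v\le k$ and $i=k-v+1$, concavity gives

$$\mathbb P(V^*\ge v)\ge1-q^i\ge\frac ik(1-q^k)\ge\frac12A([v,k]).$$

The last step uses $1-q^k\to1-1/e>1/2$ and $A([v,k])\le(1+o(1))i/k$. So we can draw $V_0\le V^*$ that is $0$ with probability $1/2$ and has law $A$ otherwise. Begin with an honest phase in the first case and an imitation phase in the second.

For either value of $j$, the reported stream consists of independent pieces that follow the cycle

$$\text{geometric}(p)\text{ cells of }P_1\ \to\ F_2\ \to\ \text{geometric}(p)\text{ cells of }P_2\ \to\ F_1\ \to\cdots,$$

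and it starts at either geometric run with probability $1/2$. This law belongs to $\mathcal Q(\lambda_1)\cap\mathcal Q(\lambda_2)$. ∎

## D Proof of Supporting Lemmas

**Proof of Lemma 1.** Define $V\in[z,1]$ by

$$\mathbb P(V>t)=1-me^{mz}(t-z)_+,\qquad 0\le t<1.$$

This is nonnegative because $me^{mz}(1-z)\le e^z(1-z)\le1$. Let $u(t)=e^{mt}\mathbb P(R(V)>t)$. Decomposing according to the last incident in $(0,t]$, if there is one, gives

$$u(t)=\mathbb P(V>t)+m\int_{(t-1)_+}^tu(s)\,ds .$$

On $[0,1)$ the unique solution is $u(t)=e^{m\min(t,z)}$, which proves the lemma there.

Put $\Delta=1-e^{-mz}u$. Then $0\le\Delta(t)\le(z-t)_+$ on $[0,1)$, and

$$\Delta(t)=\epsilon+m\int_{t-1}^t\Delta(s)\,ds,\qquad t\ge1.$$

Let $w=z^2/(2(1-z))\le\frac23z^2$ and

$$\bar\Delta(t)=(z-t)_++w\mathbf 1\{t\ge1\}+2\epsilon t .$$

For $t\ge1$, the first two terms of $\bar\Delta$ integrate over $[t-1,t]$ to at most $w$. Indeed, for $t\le1+z$ the integral is at most $z^2/2+wz=w$, and for larger $t$ the first term vanishes. Also $\epsilon+\int_{t-1}^t2\epsilon s\,ds=2\epsilon t$. Hence

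$$\bar\Delta(t)\ge\epsilon+m\int_{t-1}^t\bar\Delta(s)\,ds,\qquad t\ge1.$$

Grönwall's inequality, applied to $(\Delta-\bar\Delta)_+$ and to $(-\Delta)_+$, gives $0\le\Delta\le\bar\Delta$. The lemma follows from $\mathbb P(R(V)>t)=e^{-m(t-z)}(1-\Delta(t))$. ∎

**Proof of Lemma 2.** We construct each $Y_t$ from $\mathcal G_t$ and independent auxiliary variables. Suppose $(Y_1,\dots,Y_{t-1})\sim P^{\otimes(t-1)}$.

Call $t$ *prescribed* if some $s\in\mathcal M$ satisfies $t-g\le s<t$. In that case let $Y_t$ be the corresponding letter of $X_s$.

Fix such a position $s$. The variables $Y_1,\dots,Y_s$ depend only on $\mathcal G_s$ and the auxiliary variables. On $\{s\in\mathcal M\}$, the variables $Y_{s+1},\dots,Y_t$ are the first letters of $X_s$. The hypothesis therefore gives

$$\mathbb P\big(s\in\mathcal M,\ (Y_1,\dots,Y_t)\in dy\big)\le g^{-1}P^{\otimes t}(dy).$$

Summing over at most $g$ values of $s$, we obtain

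$$\mathbb P\big(t\text{ prescribed},\ (Y_1,\dots,Y_t)\in dy\big)=\varphi(y)P^{\otimes t}(dy),\qquad 0\le\varphi\le1.$$

If $t$ is not prescribed, draw $Y_t$ with $P$-density proportional to $1-\varphi(Y_1,\dots,Y_{t-1},\cdot)$. The normalizing constant equals the conditional probability, given $Y_1,\dots,Y_{t-1}$, that $t$ is not prescribed. This case thus contributes $(1-\varphi)P^{\otimes t}$, which completes the induction. ∎

**Proof of Lemma 3.** Let $s_0$ be the time of the last successful trial before $s$, and set $\mu=B$. If there is none, set $s_0=0$ and $\mu=A$. Put $t=s-s_0$ and define

$$a(i)=\mu(i)\quad(1\le i\le k),\qquad a(i)=\frac pq\sum_{v=1}^ka(i-v)\quad(i>k).$$

Start the counter from $\mu$. By induction on $t$, the probability that it avoids $0$ for $t-1$ steps and equals $v\in\{0,\dots,k\}$ after step $t$ is $q^ta(t+v)$.

For large $\kappa$ we have $kp/q\in[1/2,1]$. So there is $\zeta\in(0,1]$ with $\frac pq\sum_{v=1}^k\zeta^{-v}=1$. The sequence $\zeta^i$ solves the recursion for $a$. The inequality of arithmetic and geometric means gives $\zeta^k\ge\zeta^{k+1}\ge(kp/q)^2\ge1/4$.

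Since $\mu\le1/b$, comparison on $1,\dots,k$ and induction yield

$$a(i)\le4\zeta^i/b\qquad(i\ge1).$$

For a lower bound, note that $a(i)\ge p$ on $k$ consecutive indices. If $\mu=A$, these are $1,\dots,k$. If $\mu=B$, they are $k-b+1,\dots,2k-b$. There $a(i)=1/b\ge p$ for $i\le k$, and for $i>k$ the defining sum contains all the mass of $B$. Induction then gives

$$a(i)\ge p\zeta^i\qquad(i>k-b).$$

Combining the two bounds,

$$a(t+v)\ge\frac{pb^2}{16}\,a(t)B(v)\qquad(1\le v\le k).\tag{4}$$

Let $f_v$ be the probability that the phase ends exactly $n-s$ steps after the counter has value $v$. Condition on the successful trial times up to $s_0$, and require that there is no further trial before $s$. The event that a trial succeeds at $s$ and $E=n$ then has probability

$$q^ta(t)\,r\sum_{v}B(v)f_v .$$

The event that there is no trial at $s$ and $E=n$ has probability

$$q^t\sum_{v\ge1}a(t+v)f_v .$$

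By (4), the first is at most $16r/(pb^2)$ times the second. Since $r\le pg$ by (3), the conditional probability is at most $16g/b^2$. ∎
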